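\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\question}[1]{\begin{center}\fbox{\parbox{.9\linewidth}{\itshape #1}}\end{center}}

\title{Last-iterate Convergence of Multi-affine ADMM\\ by Reduction to Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the convergence theorems of Chao, Ciebielski, Etesami and Khadiv for ADMM with multi-affine quadratic equality constraints. A change of variables removes the multiplier and turns ADMM into block coordinate descent on a coercive penalty function. One summation of the \L{}ojasiewicz inequality then gives both convergence of the iterates and the $o(1/k)$ rate, for a wider range of penalty parameters. When the quadratic terms are small, weak duality gives linear convergence to a global minimizer, for arbitrary closed convex block constraints. The original proof of the $o(1/k)$ rate uses a subanalyticity hypothesis that its statement omits. We state this hypothesis and show that the rate is false without it.
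\end{abstract}

\section{Introduction}

Constraints that are affine in each block of variables separately occur in matrix factorization, neural network training and contact planning for robots. The alternating direction method of multipliers (ADMM) suits them because their penalty term is convex in each block. \citet{gao2020admm} proved convergence of ADMM for such constraints. For quadratic multi-affine constraints and strongly convex objectives, \citet{chao2026} added rates. Their main result, Theorem~3.1, says that the iterates converge to a blockwise optimal stationary point and that the augmented Lagrangian converges at rate $o(1/k)$. Their Theorems~3.2 and~3.3 give linear rates when the quadratic terms are small.

Their proof follows the usual pattern for non-convex ADMM \citep{wang2019global,gao2020admm,hien2022}. The dual update increases the augmented Lagrangian, so this increase must be estimated and offset by the primal updates. The augmented Lagrangian is also unbounded below, so boundedness of the iterates needs a separate argument. For this, \citet{chao2026} use an auxiliary feasible sequence and a sensitivity lemma for constrained minimizers. Both difficulties come from the multiplier.

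\question{Can the multiplier be removed from the analysis?}

It can. The last primal block and the multiplier are both functions of a single vector $v$. In the variables $(x,v)$, ADMM is exactly a block descent method on a coercive function (Lemma~\ref{lem:bcd}), which makes descent and boundedness immediate.

For the linear rate, \citet{chao2026} give two arguments. One treats limit points at which the augmented Lagrangian is twice differentiable, and the other treats polyhedral sets.

\question{Does one elementary argument give the linear rate in both cases?}

Since the constraints are quadratic, a bound on the multiplier makes the ordinary Lagrangian strongly convex on the whole space. Both theorems then follow from the weak duality chain \eqref{eq:chain}. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two analyses}\label{tab}
\begin{tabularx}{\linewidth}{|l|X|X|}
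\hline
Step & \citet{chao2026} & This paper\\ \hline
Descent & Primal decrease weighed against dual increase & Every update is a descent step\\ \hline
Boundedness & Auxiliary sequence, sensitivity lemma & Coercivity\\ \hline
Limit and $o(1/k)$ rate & \L{}ojasiewicz inequality, convergence and rate theorems of \citet{bento2024} & \L{}ojasiewicz inequality, one summation\\ \hline
Linear rate & Schur complement, inverse function theorem, Morse--Bott inequality; a second proof for polyhedra & Weak duality\\ \hline
\end{tabularx}
\end{table}

The closest precedent for our reduction is the work of \citet{themelis2020}. For two blocks and linear constraints, they read the augmented Lagrangian along the iterates as a majorization model and obtain tight penalty thresholds of the same form as ours. Our change of variables undoes a Moreau envelope \citep{moreau1965}. \citet{laude2018} use a related lifting to design a primal-dual method. The estimates for block descent are standard \citep{xu2013block}. The summation is that of \citet{attouch2009}, made uniform over cluster points as in \citet{bolte2014}. The passage from monotone summable errors to an $o(1/k)$ rate appears in \citet{deng2017}, and \citet{lewis2023} obtain this rate for general descent sequences. Certifying global optimality by minimizing a Lagrangian is classical \citep{everett1963}.

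\section{Problem Setting}

\textbf{Notations:} Norms are Euclidean for vectors and spectral for matrices. We write $\partial h$ for the general (limiting) subdifferential of $h$ and $h^*$ for its convex conjugate. A point $p$ is stationary if $0\in\partial h(p)$. A function is $b$-smooth if its gradient is $b$-Lipschitz, and smooth if this holds for some $b$.

\medskip\noindent
\textbf{Definitions and assumptions:} The problem is
\begin{equation}\label{problem}
\min_{x,z}\ F(x)+\phi(z)\quad\text{s.t.}\quad A(x)+Qz=0,
\end{equation}
where $x=(x_1,\dots,x_n)$ consists of $n$ blocks and
\[
(A(x))_j=\tfrac12x^TC_jx+d_j^Tx+e_j,\qquad j=1,\dots,n_c.
\]
The map $A$ is \emph{multi-affine}: it is affine in each block $x_i$ when the others are held fixed. We take the $C_j$ symmetric and put $\|C\|:=\max_j\|C_j\|$.

\begin{assumption}\label{ass:main}
$F(x)=f(x)+\sum_iI_i(x_i)$, where $I_i$ is the indicator of a nonempty closed convex set $X_i$. The functions $f$ and $\phi$ are $C^2$ and strongly convex with moduli $\mu_f$ and $\mu_\phi$, and $\phi$ is $L_\phi$-smooth. The matrix $Q$ has full row rank, so that $\lambda:=\lambda_{\min}(QQ^T)>0$.
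\end{assumption}

\begin{assumption}\label{ass:sub}
$F$ and $\phi$ are subanalytic.
\end{assumption}

\noindent
\textbf{Algorithm:} For $\rho>0$, the ordinary and augmented Lagrangians are
\begin{align*}
\ell(x,z,w)&:=F(x)+\phi(z)+\langle w,A(x)+Qz\rangle,\\
L(x,z,w)&:=\ell(x,z,w)+\tfrac\rho2\|A(x)+Qz\|^2.
\end{align*}
From an arbitrary starting point, ADMM repeats
\begin{align*}
x_i^{k+1}&=\arg\min_{x_i}L(x_{1:i-1}^{k+1},x_i,x_{i+1:n}^k,z^k,w^k),\qquad i=1,\dots,n,\\
z^{k+1}&=\arg\min_zL(x^{k+1},z,w^k),\\
w^{k+1}&=w^k+\rho\,(A(x^{k+1})+Qz^{k+1}).
\end{align*}
Terms that do not involve the block being updated are dropped. Each subproblem is strongly convex and so has a unique solution. We abbreviate
\[
p^k:=(x^k,z^k,w^k),\qquad L^k:=L(p^k),\qquad r^k:=A(x^k)+Qz^k.
\]

\citet{chao2026} list subanalyticity only for $F$. Part (iii) of their proof of Theorem~3.1, however, uses that $L$ is subanalytic, and this forces $\phi$ to be subanalytic too. The following example shows that no proof can dispense with this hypothesis altogether. It is verified in Appendix~\ref{app:example} and is not used in the proofs of the theorems.

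\begin{example}\label{ex}
There is a $C^2$ function $\phi:\R\to\R$ with $\frac14\le\phi''\le1$ such that ADMM with $\rho=16$, applied to
\[
\min_{x,z}\ \tfrac12(x_1^2+x_2^2)+x_1+x_2+\phi(z)\quad\text{s.t.}\quad x_1x_2-z=0
\]
from a suitable starting point, satisfies $\limsup_k k\,(L^k-\lim_jL^j)=\infty$. This instance meets all the hypotheses listed in \citet[Theorem~3.1]{chao2026}.
\end{example}

\section{Theoretical Results}\label{sec:results}

We begin with the main theorem.

\begin{theorem}\label{thm:sub}
Let Assumptions~\ref{ass:main} and~\ref{ass:sub} hold and let $\rho>L_\phi/\lambda$. Then $p^k$ converges to a stationary point $p^\star=(x^\star,z^\star,w^\star)$ of $L$, and
\[
L^k-L(p^\star)\in o(1/k).
\]
Moreover, each block of the limit is optimal given the others:
\begin{align*}
x_i^\star&\in\arg\min_{x_i}\{f(x_i,x_{-i}^\star)+I_i(x_i):\ A(x_i,x_{-i}^\star)+Qz^\star=0\},\qquad i=1,\dots,n,\\
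z^\star&\in\arg\min_z\{\phi(z):\ A(x^\star)+Qz=0\}.
\end{align*}
\end{theorem}

\citet{chao2026} require $\rho\ge(4L_\phi^2/\mu_\phi)\max\{\lambda^{-1},\lambda^{-1/2}\}$. Since $\mu_\phi\le L_\phi$, Theorem~\ref{thm:sub} covers all these values of $\rho$.

The linear rate needs no subanalyticity.

\begin{theorem}\label{thm:lin}
Let Assumption~\ref{ass:main} hold and let $\rho>L_\phi/\lambda$. Put $\Gamma:=L^1-\min f-\min\phi$, and suppose that
\begin{equation}\label{eq:small}
2n_cL_\phi\Gamma\,\|C\|^2<\lambda\mu_f^2.
\end{equation}
Then $p^k$ converges to a stationary point $p^\star$ of $L$, and $(x^\star,z^\star)$ is a global minimizer of \eqref{problem}. For some $c>1$, the three quantities
\[
L^k-L(p^\star),\qquad L^k-\min_{x,z}L(x,z,w^k),\qquad\|p^k-p^\star\|^2
\]
are in $\Oh(c^{-k})$.
\end{theorem}

To compare \eqref{eq:small} with condition (4) of \citet{chao2026}, we recall the constants from their proof. Let $f$ be $L_f$-smooth, let $x_f^\star$ and $z_\phi^\star$ minimize $f$ and $\phi$, and set
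\begin{gather*}
R_1:=\sqrt{L_f}\,(\|x_f^\star\|+\|x^0\|)+\sqrt{L_\phi}\,\|z_\phi^\star\|,\qquad
R_2:=\|x^0\|\max_j\|d_j\|+\max_j|e_j|,\\
m_1:=\frac{\mu_f\sqrt{\mu_\phi}}{\sqrt{n_c}L_\phi R_1},\qquad
m_2:=\frac{\mu_f\sqrt{\mu_\phi}}{n_cL_\phi^{3/2}R_2},\qquad
m_3:=\Big(\frac{\mu_f\sqrt{\mu_\phi}}{n_cL_\phi^{3/2}\|x^0\|^2}\Big)^{1/2},
\end{gather*}
with $1/0=\infty$. They derive these constants for a starting point with
\begin{equation}\label{eq:init}
x_i^0\in X_i\ \text{for all }i,\qquad r^0=0,\qquad\nabla\phi(z^0)=-Q^Tw^0.
\end{equation}
Because $\|(QQ^T)^{-1}Q\|=\lambda^{-1/2}$, their condition asks that $\|C\|$ be at most an unspecified small multiple of $\sqrt\lambda\min\{m_1,m_2\sqrt\lambda,m_3\}$.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:main} and \eqref{eq:init} hold, let $f$ be $L_f$-smooth, and let $\rho>L_\phi/\lambda$. If $\|C\|\le\frac13\sqrt\lambda\min\{m_1,m_2\sqrt\lambda,m_3\}$, then the conclusions of Theorem~\ref{thm:lin} hold.
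\end{corollary}

This contains their Theorem~3.2, without differentiability at the limit. It also contains their Theorem~3.3, without polyhedrality: that theorem compares $L^k$ with the minimum of $L(\cdot,\cdot,w^k)$ over a ball around $(x^k,z^k)$, which lies between the global minimum and $L^k$. In their locomotion problem, for instance, the linear rate no longer requires replacing the friction cones by polyhedra.

\section{Conclusion}

For $\rho>L_\phi/\lambda$, ADMM on \eqref{problem} is a block descent method written in other coordinates. Its convergence and its $o(1/k)$ rate therefore require only the \L{}ojasiewicz inequality, and its linear rate for small $\|C\|$ requires only convexity and weak duality. We have treated exact updates only. The change of variables relies on solving the $z$-subproblem exactly.

\appendix
\begin{center}\large\textbf{Appendix}\end{center}

\section{Technical Definitions and Lemmas}

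Write $L=S+\sum_iI_i$, where $S$ is $C^2$. The subgradients of $L$ at a point $p$ of its domain are obtained by adding to each $x_i$-component of $\nabla S(p)$ a vector of the normal cone $\partial I_i(x_i)$ \citep[Exercise~8.8]{rw}. The domain of $L$ is closed, $L$ is continuous on it, and $\partial L$ has a closed graph.

A function is subanalytic if its graph is locally the projection of a bounded semianalytic set. Under Assumption~\ref{ass:sub}, $L$ is subanalytic, being a sum of subanalytic functions that are continuous on closed domains.

We use two standard results.

\begin{lemma}[{\citealp[Propositions~11.3 and~12.60]{rw}}]\label{lem:conj}
If $h:\R^m\to\R$ is $a$-strongly convex and $b$-smooth, then $h^*$ is $\frac1b$-strongly convex and $\frac1a$-smooth. Moreover, $\nabla h^*=(\nabla h)^{-1}$ and $h^*(\nabla h(y))=\langle y,\nabla h(y)\rangle-h(y)$.
\end{lemma}

\begin{lemma}[{\L{}ojasiewicz inequality; \citealp[Theorem~3.1]{bolte2007}}]\label{lem:loj}
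Let $h:\R^m\to\R\cup\{\infty\}$ be subanalytic, with a closed domain on which it is continuous, and let $0\in\partial h(\bar p)$. Then there are $\theta\in[0,1)$ and $a>0$ such that
$|h(p)-h(\bar p)|^\theta\le a\dist(0,\partial h(p))$
for all $p\in\operatorname{dom}h$ near $\bar p$ with $h(p)\ne h(\bar p)$.
\end{lemma}

\section{Proofs of the Theorems in Section~\ref{sec:results}}

Throughout this section, Assumption~\ref{ass:main} holds and $\rho>L_\phi/\lambda$. Since $\|Q^Tw\|^2\ge\lambda\|w\|^2$, Lemma~\ref{lem:conj} shows that
\[
g(w):=\phi^*(-Q^Tw)-\tfrac1{2\rho}\|w\|^2
\]
is smooth and strongly convex, with modulus $\lambda/L_\phi-1/\rho>0$. Hence $\psi:=g^*$ is also smooth and strongly convex. Define
\[
\Psi(x,v):=F(x)+\psi(v)+\tfrac\rho2\|A(x)-v\|^2,\qquad v^k:=-Qz^k-w^k/\rho,
\]
and let $D(v,v'):=\psi(v)-\psi(v')-\langle\nabla\psi(v'),v-v'\rangle\ge0$.

\begin{lemma}[ADMM is block descent on $\Psi$]\label{lem:bcd}
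For every $k\ge1$:
\begin{enumerate}
\item[(a)] $w^k=\nabla\psi(v^k)$ and $z^k=\nabla\phi^*(-Q^Tw^k)$;
\item[(b)] $L(x,z^k,w^k)=\Psi(x,v^k)$ for all $x$;
\item[(c)] $v^{k+1}$ minimizes $\Psi(x^{k+1},\cdot)+D(\cdot,v^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $z$- and $w$-updates give $\nabla\phi(z^k)=-Q^Tw^k$. Thus $z^k=\nabla\phi^*(-Q^Tw^k)$ and $\nabla g(w^k)=v^k$, which proves (a). The last identity of Lemma~\ref{lem:conj}, applied to $g$ and then to $\phi$, gives
\[
\psi(v^k)=\langle w^k,v^k\rangle-g(w^k)=\phi(z^k)-\tfrac1{2\rho}\|w^k\|^2.
\]
Completing the square in $L$ now gives (b). Finally, the $w$-update reads
\[
\rho\,(A(x^{k+1})-v^{k+1})=2w^{k+1}-w^k=2\nabla\psi(v^{k+1})-\nabla\psi(v^k).
\]
This says that the gradient of the convex function in (c) vanishes at $v^{k+1}$.
\end{proof}

The usual properties of block descent follow.

\begin{lemma}\label{lem:steps}
The sequence $p^k$ is bounded, and $(L^k)_{k\ge1}$ is nonincreasing with a finite limit $L^\infty$. With $s_k:=(L^{k-1}-L^k)^{1/2}$ for $k\ge2$,
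\begin{equation}\label{eq:steps}
\|p^k-p^{k-1}\|+\|r^k\|+\dist(0,\partial L(p^k))\in\Oh(s_k).
\end{equation}
Every cluster point of $p^k$ is feasible and stationary, and $L$ equals $L^\infty$ there.
\end{lemma}

\begin{proof}
By (b), (c) and multi-affinity, each of the $n+1$ block updates from $(x^{k-1},v^{k-1})$ to $(x^k,v^k)$ minimizes a strongly convex function that is at least $\Psi$ and equals $\Psi$ at the current point. If $\mu>0$ is a common strong convexity modulus of $f$ and $\psi$, then
\[
L^{k-1}-L^k=\Psi(x^{k-1},v^{k-1})-\Psi(x^k,v^k)\ge\tfrac\mu2\|(x^k,v^k)-(x^{k-1},v^{k-1})\|^2.
\]
Since $\Psi\ge f+\psi$ is coercive and bounded below, $(x^k,v^k)$ is bounded and $L^k$ converges. By (a), $p^k$ is a Lipschitz function of $(x^k,v^k)$. So $p^k$ is bounded, and both $p^k-p^{k-1}$ and $r^k=(w^k-w^{k-1})/\rho$ are $\Oh(s_k)$.

At $p^k$ we have $\nabla_wS=r^k$ and $\nabla_zS=\rho Q^Tr^k$. The $x_i$-update gives $-\nabla_{x_i}S(q)\in\partial I_i(x_i^k)$, where $q=(x^k_{1:i},x^{k-1}_{i+1:n},z^{k-1},w^{k-1})$. We may therefore take $\nabla_{x_i}S(p^k)-\nabla_{x_i}S(q)$ as the $x_i$-component of a subgradient at $p^k$. It is $\Oh(s_k)$, because $\|p^k-q\|\le\|p^k-p^{k-1}\|$ and $\nabla S$ is Lipschitz on bounded sets. This proves \eqref{eq:steps}. The last claim follows by passing to the limit, since $s_k\to0$.
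\end{proof}

Below, $E_k:=L^k-L^\infty$. Thus $E_k\downarrow0$ and $s_k^2=E_{k-1}-E_k$.

\subsection*{Proof of Theorem~\ref{thm:sub}}

\textbf{i) Convergence and rate:} If some $E_k$ is zero, the iterates are eventually constant by \eqref{eq:steps}. Otherwise, cover the compact set of cluster points by finitely many open neighborhoods from Lemma~\ref{lem:loj}, and let $\theta<1$ be the largest of their exponents. For all $k$ from some $K$ on, $p^k$ lies in one of these neighborhoods and $E_k\le1$. By \eqref{eq:steps}, there is then a constant $a$ with
\begin{equation}\label{eq:loj}
0<E_k\le E_k^\theta\le a\,s_k,\qquad k\ge K.
\end{equation}
Consequently,
\[
2s_{k+1}-s_k\le\frac{s_{k+1}^2}{s_k}\le a\,\frac{E_k-E_{k+1}}{E_k^\theta}\le a\int_{E_{k+1}}^{E_k}t^{-\theta}\,dt.
\]
Summing gives $\sum_{k>K}s_k\le s_K+a/(1-\theta)<\infty$. By Lemma~\ref{lem:steps}, $p^k$ converges to a feasible stationary point $p^\star$ with $L(p^\star)=L^\infty$. By \eqref{eq:loj}, $\sum_kE_k<\infty$ as well. Since $E_k$ is nonincreasing, $kE_k\le2\sum_{j\ge k/2}E_j\to0$.

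\medskip\noindent
\textbf{ii) Blockwise optimality:} The penalty term has zero gradient at feasible points, so $(x^\star,z^\star)$ is stationary for $\ell(\cdot,\cdot,w^\star)$. This function is convex in each block. Hence each block of $(x^\star,z^\star)$ minimizes it when the others are fixed. At feasible points it equals $F+\phi$, and the claim follows. \qed

\subsection*{Proof of Theorem~\ref{thm:lin}}

\textbf{i) The Lagrangian is eventually strongly convex:} By Lemma~\ref{lem:steps}, every cluster point $(\bar x,\bar z,\bar w)$ satisfies $f(\bar x)+\phi(\bar z)=L^\infty\le L^1$ and $Q^T\bar w=-\nabla\phi(\bar z)$. As $\phi$ is $L_\phi$-smooth,
\[
\lambda\|\bar w\|^2\le\|\nabla\phi(\bar z)\|^2\le2L_\phi(\phi(\bar z)-\min\phi)\le2L_\phi\Gamma.
\]
The Hessian of $\langle w,A(\cdot)\rangle$ is the constant matrix $\sum_jw_jC_j$, whose norm is at most $\sqrt{n_c}\|C\|\|w\|$. By \eqref{eq:small}, $\limsup_k\sqrt{n_c}\|C\|\|w^k\|<\mu_f$. So there is $\sigma>0$ such that $\ell_k:=\ell(\cdot,\cdot,w^k)$ is $\sigma$-strongly convex for all large $k$.

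\medskip\noindent
\textbf{ii) Weak duality:} By \eqref{eq:steps}, the penalty term has value $\Oh(s_k^2)$ and gradient $\Oh(s_k)$ at $(x^k,z^k)$. At this point, $\ell_k$ therefore has value $L^k-\Oh(s_k^2)$ and a subgradient $\xi^k$ of norm $\Oh(s_k)$. Strong convexity gives $\min\ell_k\ge\ell_k(x^k,z^k)-\|\xi^k\|^2/(2\sigma)$. Let $\mathrm{OPT}$ be the optimal value of \eqref{problem}. For some $b>0$ and all large $k$, we obtain
\begin{equation}\label{eq:chain}
L^k-b\,s_k^2\ \le\ \min\ell_k\ \le\ \min_{x,z}L(x,z,w^k)\ \le\ \mathrm{OPT}\ \le\ L^\infty\ \le\ L^k.
\end{equation}
The third inequality holds because $L=F+\phi$ at feasible points, and the fourth because cluster points are feasible.

From \eqref{eq:chain} we read off $E_k\le b(E_{k-1}-E_k)$, so $E_k\in\Oh(c^{-k})$ with $c=1+1/b$. Hence $s_k^2\le E_{k-1}\in\Oh(c^{-k})$. Now \eqref{eq:chain} gives $L^\infty=\mathrm{OPT}$ and $L^k-\min_{x,z}L(x,z,w^k)\in\Oh(c^{-k})$. Summing \eqref{eq:steps} shows that $p^k$ has a limit $p^\star$ with $\|p^k-p^\star\|\in\Oh(c^{-k/2})$. By Lemma~\ref{lem:steps}, this limit is stationary and feasible, with objective value $\mathrm{OPT}$. \qed

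\subsection*{Proof of Corollary~\ref{cor}}

Since $\nabla\phi(z^0)=-Q^Tw^0$, Lemma~\ref{lem:bcd} also holds for $k=0$. Thus $L^1\le L^0=f(x^0)+\phi(z^0)$. By \eqref{eq:init}, $z^0$ minimizes $\phi$ on $\{z:A(x^0)+Qz=0\}$, and this set contains a point of norm at most $\|A(x^0)\|/\sqrt\lambda$. Smoothness of $f$ and $\phi$ gives
\[
\sqrt{2\Gamma}\le R_1+\sqrt{L_\phi/\lambda}\,\|A(x^0)\|\le R_1+\sqrt{n_cL_\phi/\lambda}\,\big(R_2+\tfrac12\|C\|\|x^0\|^2\big).
\]
Therefore
\[
\frac{\|C\|}{\mu_f}\sqrt{\frac{2n_cL_\phi\Gamma}{\lambda}}
\le\sqrt{\frac{\mu_\phi}{L_\phi}}\Big(\frac{\|C\|}{m_1\sqrt\lambda}+\frac{\|C\|}{m_2\lambda}+\frac{\|C\|^2}{2m_3^2\lambda}\Big)
\le\frac13+\frac13+\frac1{18}<1,
\]
which is \eqref{eq:small}. \qed

\section{Derivation of Example~\ref{ex}}\label{app:example}

We prescribe the iterates and then fit $\phi$ to them. \citet{bolte2020} and \citet{tao2026} also build counterexamples by interpolation.

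\medskip\noindent
\textbf{i) The step lengths:} Let $\delta_k:=\sum_{m\ge1}2^{-m}\exp(-|k-8^m|/m)$. Then $\sum_k\delta_k\le\sum_m2^{-m}(1+2m)<\infty$ and $\delta_{8^m}\ge2^{-m}$. Also $\delta_{k+1}/\delta_k\to1$. Indeed, for any fixed $M$, the terms with $m<M$ are negligible against the $M$-th term as $k\to\infty$, while each term with $m\ge M$ changes by a factor in $[e^{-1/M},e^{1/M}]$.

Put $t_k:=1+\sum_{j>k}\delta_j$. Say that a sequence $a_k$ has \emph{slope} $\alpha$ if $(a_{k-1}-a_k)/\delta_k\to\alpha$. By the mean value theorem, if $H$ is $C^1$ near $(1,1,1)$, then $H(t_{k-1},t_k,t_{k+1})$ has slope $\frac{d}{dt}H(t,t,t)|_{t=1}$.

\medskip\noindent
\textbf{ii) The iterates:} For $(t,t')$ near $(1,1)$, define $C^1$ functions $U>0$ and $V$ by
\[
(1+\rho t(t-t'))U^2+U=t(t'+1),\qquad V=Ut'+\frac{t'+1}{\rho U}.
\]
They satisfy $U(t,t)=t$, $V(t,t)=t^2+(1+1/t)/\rho$, and
\begin{equation}\label{eq:UV}
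U+1+\rho t(Ut-V)=0,\qquad t'+1+\rho U(Ut'-V)=0.
\end{equation}
For large $k$, set $x_1^k:=U(t_{k-1},t_k)$, $x_2^k:=t_k$ and $v^k:=V(t_k,t_{k+1})$. Starting from any value of $w$, define
\begin{equation}\label{eq:wz}
2w^k=w^{k-1}+\rho(x_1^kx_2^k-v^k),\qquad z^k:=v^k+w^k/\rho.
\end{equation}
By part i), $v^k$ has slope $2-1/\rho$ and $\rho(x_1^kx_2^k-v^k)$ has slope $1$. Thus $q_k:=(w^{k-1}-w^k)/\delta_k$ obeys $2q_k=(1+o(1))q_{k-1}+1+o(1)$, which forces $q_k\to1$. So $w^k$ has slope $1$ and $z^k$ has slope $2$. In particular, $z^k$ converges and
\[
\kappa_k:=\frac{w^{k-1}-w^k}{z^{k-1}-z^k}\to\frac12.
\]

\medskip\noindent
\textbf{iii) The function $\phi$:} Choose $K$ so that $z^k<z^{k-1}$ and $|\kappa_k-\frac12|\le\frac18$ for $k>K$. On each interval $[z^k,z^{k-1}]$ with $k>K$, let $\phi''$ equal $\frac12$ at the endpoints and $2\kappa_k-\frac12$ at the midpoint, and be linear in between. Its mean on this interval is $\kappa_k$. Elsewhere let $\phi''=\frac12$. Then $\phi''$ takes values in $[\frac14,\frac34]$, and it is continuous because $\kappa_k\to\frac12$. Integrating with $\phi'(z^K)=w^K$ gives $\phi'(z^k)=w^k$ for all $k\ge K$.

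The sequence $(x^k,z^k,w^k)_{k\ge K}$ is now a run of ADMM. The equations \eqref{eq:UV} at $(t_k,t_{k+1})$ are the optimality conditions for $x_1^{k+1}$ and $x_2^{k+1}$. Equation \eqref{eq:wz} gives the $w$-update, and $\phi'(z^{k+1})=w^{k+1}$ is then the optimality condition for $z^{k+1}$.

By \eqref{eq:steps}, $E_{k-1}\ge s_k^2\ge a|x_2^k-x_2^{k-1}|^2=a\delta_k^2$ for some $a>0$ and all large $k$. At $k=8^m$ this gives $kE_{k-1}\ge a2^m\to\infty$. Shifting the index so that the run starts at $0$ does not affect the conclusion. \qed

\end{document}
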